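# Online Restless Bandits with Long-Term Fairness Constraints: A Counterexample and Two Short Regret Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless bandit with fairness constraints (RMAB-F), a learner activates at most $B$ of $N$ arms per step and owes each arm a minimum long-run share of activations. The main theorem of Wang, Xiong and Li (2024) asserts that their algorithm Fair-UCRL has $\tilde O(\sqrt T)$ reward regret and fairness violation. However, the theorem is false as stated. Both quantities are linear in $T$ on a two-arm instance, and no algorithm attains the stated reward bound uniformly in $N$. We give short proofs of two corrected versions. The first uses a per-arm linear program and attains the claimed fairness bound, improved by a factor $\sqrt N$, but meets the budget only on average. The second meets the budget at every step and has $\tilde O(\sqrt T)$ regrets against the exact optimum, but is not computationally efficient.

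## 1 Introduction

Restless multi-armed bandits (Whittle 1988) describe the allocation of a scarce resource among arms that evolve whether or not they are served. Maximizing reward alone can starve an arm. Wang, Xiong and Li (2024), henceforth WXL, therefore require a minimum activation frequency for every arm. Their algorithm Fair-UCRL solves an optimistic linear program (LP), reads off an activation probability for each arm, and activates the $B$ arms with the largest probabilities.

However, ranking probabilities does not realize them: an arm whose probability is always the smallest is never served. Theorem 1 of WXL consequently **cannot be proved at full strength**. We prove the following instead.

- **Theorem 1** refutes both bounds for Fair-UCRL, and refutes the reward bound for every algorithm.
- **Theorem 2** replaces ranking by sampling. It gives the claimed fairness bound with the same per-arm constants and without the factor $\sqrt N$. Its reward regret and budget overrun are $\tilde O(N\sqrt T)$, and their sum cannot be improved in $N$ and $T$ beyond logarithms.
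- **Theorem 3** keeps the instantaneous budget by planning over all arms jointly. Its bounds involve a constant of the joint system, and its planner is inefficient.

Both positive results come from the Poisson equation and one counting argument. They use no lemma of WXL.

## 2 Model and Problem Formulation

### 2.1 Restless Multi-Armed Bandits

Each arm $n\in\{1,\dots,N\}$ has $S$ states, $A=2$ actions $a\in\{0,1\}$, and a transition kernel $P_n$. Its rewards lie in $[0,1]$ and have mean $r_n(s,a)$, with $r_n(s,0)=0$. States are observed. Given the current states and actions, the arms move and pay independently of each other and of the past. The *budget* requires $\sum_n a_n(t)\le B$ at every step, where $1\le B\le N$.

### 2.2 Long-Term Fairness Constraints

A policy is *feasible* if it respects the budget and $\liminf_T \frac1T\mathbb E\sum_{t\le T}a_n(t)\ge\eta_n$ for every $n$. Let $V^{\rm opt}$ be the supremum of the long-run (liminf) average expected reward over feasible policies. We use the two assumptions of WXL.

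**Assumption 1.** A feasible policy exists.

**Assumption 2.** There are $C\ge1$ and $\rho\in(0,1)$ such that each arm, under each of its stationary randomized policies $\pi$, has a stationary law $\mu$ with $\|P_\pi^t(s,\cdot)-\mu\|_{TV}\le C\rho^t$ for all $s$ and $t$.

Put
$$c=\sum_{t\ge0}\min\{1,C\rho^t\}\ge1,\qquad C_0=4(\sqrt2+1)c .$$
This is the constant $C_0$ of WXL.

Their parameter $T^n_{\rm mix}$ comes from Singh, Gupta and Shroff (2020). It is the largest expected time for arm $n$ to reach $s'$ from $s$, over all $s,s'$ and all stationary policies. For $s=s'$ we count the return time. Since $1/\mu(s)$ is the expected return time to $s$,
$$\mu(s)\ge 1/T^n_{\rm mix},\qquad\text{and hence}\qquad T^n_{\rm mix}\ge S. \tag{1}$$
Bounds involving $T^n_{\rm mix}$ are vacuous when it is infinite.

### 2.3 Online Settings

The learner knows $B$, $\eta$ and $T$, but not $P_n$ or $r_n$. Its reward regret, fairness violation and budget overrun are
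$$\Delta^R_T=TV^{\rm opt}-\mathbb E\sum_{t,n}r_n(t),\qquad \Delta^{n,F}_T=T\eta_n-\mathbb E\sum_t a_n(t),\qquad \Delta^B_T=\mathbb E\sum_{t,n}a_n(t)-BT .$$
Fix $\epsilon\in(0,1)$ and write $\delta=\epsilon/(SANT)$ and $\ell=\log(1/\delta)$. Theorem 1 of WXL claims that Fair-UCRL satisfies, with high probability,
$$\Delta^R_T=\tilde O\big(B\epsilon\log T+\sqrt{SANT\ell}\big), \tag{2}$$
$$\Delta^{n,F}_T=\tilde O\big(\eta_n\epsilon\log T+C_0T^n_{\rm mix}\sqrt{SANT}\,\ell\big). \tag{3}$$
As in WXL, these regrets are defined as expectations, so our bounds on them need no probability qualifier.

## 3 Fair-UCRL and Regret Lower Bounds

### 3.1 The Fair-UCRL Algorithm

Fair-UCRL runs in episodes of $H$ steps, each with two phases.

**Optimistic planning.** It chooses a probability distribution $z_n(s,a,s')$ for each arm. Write $z_n(s,a)$ and $z_n(s)$ for the marginals, and $z_n\cdot f=\sum_{s,a}z_n(s,a)f(s,a)$. The *extended LP* maximizes an optimistic reward $\sum_n z_n\cdot\tilde r_n$ subject to
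$$\sum_n z_n\cdot a\le B,\qquad z_n\cdot a\ge\eta_n,\qquad \sum_{s,a}z_n(s,a,s')=z_n(s'). \tag{4}$$
It also requires $\tilde P_n(s'|s,a)=z_n(s,a,s')/z_n(s,a)$ to lie in a confidence set. (WXL print "min" for "max". Theorem 1 holds under either reading.)

**Policy execution.** The index of arm $n$ in state $s$ is $\omega_n(s)=z_n(s,1)/z_n(s)$. The $B$ arms with the largest current indices are activated.

### 3.2 Regret Analysis of Fair-UCRL

**Theorem 1.**

(a) There is a two-arm instance satisfying Assumptions 1 and 2 on which Fair-UCRL has $\Delta^{2,F}_T=T/5$ and $\Delta^R_T=2T/5$. This holds on every sample path, for any confidence radii and episode length.

(b) Let $N=2B$. For every algorithm and every $T$, some instance with $S=1$ satisfying both assumptions has $\Delta^R_T+\frac12\Delta^B_T\ge N\sqrt T/160$.

Part (a) contradicts both (2) and (3). For (b), take $T=N$. Every algorithm that respects the budget then has regret $\Omega(N^{3/2})$ on some instance, whereas (2) is $\tilde O(N)$.

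*Proof of (a).* Take $S=1$, $B=1$, $\eta=(3/5,1/5)$, and deterministic active rewards $(0,1)$. Assumption 2 is trivial. The best feasible activation frequencies are $(3/5,2/5)$, so $V^{\rm opt}=2/5$. Every solution of (4) has
$$\omega_1\ge 3/5>2/5\ge\omega_2 .$$
Hence arm 2 is never activated and no reward is collected. ∎

*Proof of (b).* We use the standard hypercube argument. Pair the arms, and set $\eta_n=1/4$ and $\gamma=1/(20\sqrt T)$. For $\theta\in\{\pm1\}^B$, give the first and second arms of pair $i$ Bernoulli rewards with means $\frac12+\theta_i\gamma$ and $\frac12-\theta_i\gamma$. Serving one arm per pair, the better one with probability $3/4$, is feasible. So $V^{\rm opt}\ge B(1+\gamma)/2$.

Let $Z_i\in[-T,T]$ be the number of activations of the first arm of pair $i$ minus that of the second. The learner's expected reward is
$$\tfrac12(BT+\Delta^B_T)+\gamma\sum_i\theta_i\,\mathbb E_\theta Z_i .$$
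Flipping $\theta_i$ affects at most $2T$ observations, each with KL divergence at most $4\gamma^2/(\frac14-\gamma^2)\le17\gamma^2$. By the chain rule and Pinsker's inequality $TV\le\sqrt{KL/2}$, the law of the history moves by at most $\sqrt{17}/20<1/4$ in total variation.

Thus $\theta_i\mathbb E_\theta Z_i$ averages at most $T/4$ over $\theta$. It follows that $\Delta^R_T+\frac12\Delta^B_T$ averages at least $\gamma BT/4=N\sqrt T/160$. ∎

**Remark 1.** The fairness argument of WXL treats the executed policy as the one induced by $z_n$, which activates arm $n$ *with probability* $\omega_n(s)$. Ranking is a different policy, even with many arms. Take $B$ one-state arms with $\eta_n=2/3$ and $B$ with $\eta_n=1/3$. Then (4) forces $\omega=\eta$, and the second group starves for every $B$.

**Remark 2.** WXL also mention measuring reward against the offline index policy. This does not rescue (2). Take $S=B=1$, $\eta=(0.45,0.3,0.05)$, deterministic rewards $(0,\frac12,0)$, and $H=\sqrt T\ge16$. The offline indices are $(0.45,0.5,0.05)$, so this benchmark earns $T/2$.

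Online, arm 3 is never served, because $\omega_3\le0.25<\omega_1$. In episode $k\ge2$ the reward bonus after $m$ visits is $b/\sqrt m$, where $b^2=\frac12\log(6(k-1)H/\epsilon)>1$. We read a zero count as one, as WXL's estimators do. In the maximized objective, $\omega_3$ has coefficient at least $3b/4$, even if passive actions receive a bonus. Once arm 2 has been served 16 times, $\omega_2$ has coefficient at most $\frac12+b/4<3b/4$, which forces $\omega_2=0.3<\omega_1$. Fair-UCRL therefore earns at most $(H+16)/2$.

## 4 Randomized Fair-UCRL and Regret Analysis

### 4.1 The Randomized Algorithm

Both of our algorithms run $K=\lfloor T/H\rfloor$ episodes of length $H=\lceil\sqrt{T/d}\,\rceil$ and stay passive in the leftover steps. Here $d=SA$; in Section 5, $d=SAN$. If $T<d$, then $T\le\sqrt{dT}$ and our upper bounds are trivial. So assume $T\ge d\ge2$, which gives
$$K\le\sqrt{dT},\qquad H\le\sqrt{dT},\qquad Hd\le2\sqrt{dT},\qquad \delta\le\tfrac1{4N},\qquad \ell\ge1 .$$

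Let $m=m_n(s,a)$ count the visits of arm $n$ to $(s,a)$ before the current episode. Let $\hat P_n$ and $\hat r_n$ be the corresponding empirical estimates, taken uniform and zero if $m=0$. Put $L=4S\ell$ and $\beta=\min\{1,\sqrt{L/(2m)}\}$, with $1/0=\infty$.

**Optimistic planning.** Solve the extended LP with $\tilde r_n(s,a)=a\min\{1,\hat r_n(s,a)+\beta\}$ and the confidence constraints
$$\tfrac12\sum_{s'}\big|z_n(s,a,s')-z_n(s,a)\hat P_n(s'|s,a)\big|\le\beta\, z_n(s,a).$$
This is an LP with $O(NS^2)$ variables and constraints.

**Policy execution.** Activate each arm independently with probability $\omega_n(s)$. An arm stays passive if $z_n(s)=0$ or the LP is infeasible.

The algorithm needs none of $C$, $\rho$ and $T^n_{\rm mix}$.

### 4.2 Regret Analysis of the Randomized Algorithm

**Theorem 2.** Let $\Gamma_n=5\,C_0T^n_{\rm mix}\sqrt{SAT}\,\ell$. Under Assumptions 1 and 2, the randomized algorithm satisfies
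$$\Delta^{n,F}_T\le\Gamma_n\ \text{ for all } n,\qquad \Delta^R_T\le\sum_n\Gamma_n,\qquad \Delta^B_T\le\sum_n\Gamma_n .$$

The algorithm is essentially UCRL-CMDP of Singh, Gupta and Shroff (2020), applied arm by arm. The use of hitting times to compare planned and actual visits is also theirs. Their analysis gives $\tilde O(T^{2/3})$. Unlike the argument of WXL, the proof below needs neither an external perturbation theorem nor a martingale bound on visit counts.

### 4.3 Proof of Theorem 2

We start with three standard lemmas, which also serve Section 5.

Call a model $(\tilde P_n,\tilde r_n)_n$ *plausible* if every triple $(n,s,a)$ with $m\ge1$ satisfies
$$KL\big(\hat P_n(\cdot|s,a)\,\|\,\tilde P_n(\cdot|s,a)\big)\le L/m,\qquad |\tilde r_n(s,a)-\hat r_n(s,a)|\le\sqrt{L/(2m)} .$$
An episode is *good* if the true model is plausible at its start.

**Lemma 1.** With probability at least $1-\delta/2$, all episodes are good.

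*Proof.* Draw in advance an i.i.d. sequence of outcomes for each triple, one to be used per visit. The empirical law of $m$ samples on $S$ points satisfies $\Pr[KL(\hat P\|P)>y]\le(m+1)^Se^{-my}$ (Cover and Thomas 2006, Theorem 11.2.1). By Hoeffding's inequality, the reward condition fails with probability at most $2e^{-L}$. A union bound over triples and $m\le T$ gives failure probability at most
$$SANT\big((T+1)^S+2\big)e^{-L}\le2\delta^{3S-1}\le\delta/2.\qquad∎$$

**Lemma 2.** Fix a triple $(n,s,a)$. At most $2H$ of its visits occur while $m<H$. The sum of $1/m$ over its other visits is at most $2\log T$.

*Proof.* At the $i$-th visit, $m<i\le m+H$. If $m<H$, then $i<2H$. Otherwise $i\ge2$ and $1/m\le2/i$. ∎

Write $x$ for the joint state of the arms and $P(x'|x,a)=\prod_nP_n(x'_n|x_n,a_n)$.

**Lemma 3.** There is a distribution $q$ on joint states and budget-respecting joint actions such that
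$$\sum_{x,a}q(x,a)P(x'|x,a)=q(x'),\qquad q\cdot a_n\ge\eta_n,\qquad \sum_nq\cdot r_n\ge V^{\rm opt}.$$

*Proof.* The expected state-action frequencies of a feasible policy over $t$ steps satisfy the first relation up to $1/t$. Any limit point therefore satisfies the first two relations and earns at least that policy's value. Maximize the reward over the compact set that these two relations define. ∎

**Optimism.** In a good episode, let $q_n$ be the marginal of $q$ on arm $n$. By Pinsker's inequality, the distributions $q_n(s,a)P_n(s'|s,a)$ are feasible for the LP. Also $\tilde r_n\ge r_n$. So the chosen solution satisfies (4) and
$$\sum_nz_n\cdot\tilde r_n\ge V^{\rm opt}. \tag{5}$$
Put $u=\min\{1,\sqrt{2L/m}\}$, a function of $(n,s,a)$. Then $|\tilde r_n-r_n|\le u$, and $\|\tilde P_n-P_n\|_{TV}\le u$ wherever $z_n(s,a)>0$.

**One episode.** Fix an arm, drop its subscript, and write $\tau=T^n_{\rm mix}$. During a good episode $k$, the arm follows a stationary policy $\pi$ with $z(s,a)=z(s)\pi(a|s)$. Let $\mathbb E_k$ denote expectation given the history before the episode.

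For $f(s,a)\in[0,1]$, let $f_\pi(s)=\sum_a\pi(a|s)f(s,a)$, and let $g$ be its true stationary mean. Assumption 2 gives $\sum_{t\ge0}|P_\pi^tf_\pi-g|\le c$. Hence
$$\Big|\mathbb E_k\sum_{t\in k}f(s_t,a_t)-Hg\Big|\le c. \tag{6}$$
Moreover, $h=\sum_{t\ge0}(P_\pi^tf_\pi-g)$ satisfies $|h|\le c$ and the Poisson equation $g+h=f_\pi+P_\pi h$. Average this equation against $z$, which is stationary for $\tilde P$ by (4):
$$z\cdot f-g=z\cdot(\tilde Ph-Ph).$$
The right side has absolute value at most $2c\,z\cdot u$. So for $(f,\tilde f)=(a,a)$ and for $(f,\tilde f)=(r,\tilde r)$,
$$\Big|\mathbb E_k\sum_{t\in k}f(s_t,a_t)-H\,z\cdot\tilde f\Big|\le c+3cH\,z\cdot u. \tag{7}$$

**Summing over episodes.** We claim that
$$\Big|\mathbb E\sum_{k\text{ good}}\Big(\sum_{t\in k}f(s_t,a_t)-H\,z\cdot\tilde f\Big)\Big|\le43\,c\tau\ell\sqrt{dT}. \tag{8}$$
If $H<2c\tau$, the left side is at most $T\le H\sqrt{dT}<2c\tau\sqrt{dT}$.

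Otherwise, (1) and (6) show that each state is visited at least $H/\tau-c\ge H/(2\tau)$ times in conditional expectation. Since $z(s,a)\le\pi(a|s)$, every $\varphi\ge0$ fixed at the start of the episode satisfies
$$H\,z\cdot\varphi\le2\tau\,\mathbb E_k\sum_{t\in k}\varphi(s_t,a_t).$$
Apply this to $\varphi_1=\mathbf 1\{m<H\}$ and to $\varphi_2=\mathbf 1\{m\ge H\}/\max\{m,1\}$. Lemma 2 gives
$$\mathbb E\sum_{k\text{ good}}H\,z\cdot\varphi_1\le4\tau Hd,\qquad \mathbb E\sum_{k\text{ good}}H\,z\cdot\varphi_2\le4\tau d\log T .$$
Now $u\le\varphi_1+\sqrt{2L\varphi_2}$, and the weights $Hz$ have total mass at most $T$. By Cauchy–Schwarz and $S\le\tau$,
$$\mathbb E\sum_{k\text{ good}}H\,z\cdot u\le4\tau Hd+\sqrt{8\tau LdT\log T}\le14\,\tau\ell\sqrt{dT}.$$
Summing (7) proves (8).

**Total regret.** The expected number of steps outside good episodes is at most $H+\delta T\le2\sqrt{dT}$. Each adds at most $1$ to $\Delta_T^{n,F}$ and at most $N$ to $\Delta_T^R$ and $\Delta_T^B$. For the good episodes, combine (8) with the two inequalities in (4) and with (5). Since $45c\le5C_0$, all three bounds follow. ∎

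## 5 Joint Fair-UCRL and Regret Analysis

### 5.1 The Joint Algorithm

To restore the instantaneous budget, we plan over joint states and budget-respecting joint actions. A model defines a product kernel $\tilde P$ and a payoff vector
$$\tilde F(x,a)=\Big(\tfrac1B\sum_n\tilde r_n(x_n,a_n),\ a_1,\dots,a_N\Big)\in[0,1]^{N+1},$$
with coordinates $0,\dots,N$. As in Section 2, models have rewards in $[0,1]$ and zero passive reward. The target is $b=(V^{\rm opt}/B,\eta_1,\dots,\eta_N)$.

A *plan* for a model consists of finitely many weights $p_j\ge0$ summing to one, stationary joint policies $\pi_j$, vectors $g_j\in[0,1]^{N+1}$, and vector-valued functions $h_j\ge0$, such that
$$g_j+h_j(x)=\sum_a\pi_j(a|x)\big[\tilde F(x,a)+\tilde Ph_j(x,a)\big]\quad\text{for all }x. \tag{9}$$
Its *gain* is $\sum_jp_jg_j$, and its *size* is $\sum_j(1+\|h_j\|_\infty)$. The algorithm takes a parameter $\kappa\ge1$.

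**Optimistic planning.** Consider all plausible models and their plans of size at most $\kappa$ whose gain is at least $\eta_n$ in each coordinate $n\ge1$. Choose one that maximizes coordinate $0$ of the gain. The candidates form a compact set. If it is empty, stay passive.

**Policy execution.** Split the episode into blocks of integer lengths $H_j$ with $|H_j-p_jH|\le1$, and run $\pi_j$ in block $j$.

Call $\kappa$ *admissible* if the true model has a plan of size at most $\kappa$ whose gain is at least $b$ in every coordinate.

### 5.2 Regret Analysis of the Joint Algorithm

**Theorem 3.** Under Assumptions 1 and 2, every sufficiently large $\kappa$ is admissible. If the inequality in Assumption 2 also holds for the joint chain under every stationary budget-respecting policy, then $\kappa=C_0$ is admissible.

The joint algorithm respects the budget at every step. Let $\kappa$ be admissible and put $\Gamma=14\,\kappa S\sqrt{ANT}\,\ell$. With probability at least $1-\delta$,
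$$TV^{\rm opt}-\sum_{t,n}r_n(t)\le B\Gamma\qquad\text{and}\qquad T\eta_n-\sum_ta_n(t)\le\Gamma\ \text{ for all }n .$$
Consequently $\Delta^R_T\le B(\Gamma+1)$ and $\Delta^{n,F}_T\le\Gamma+1$.

When $\kappa=C_0$, the fairness bound implies (3), because $S\le T^n_{\rm mix}$. If no admissible value is known, $\kappa=\log T$ gives $\tilde O(\sqrt T)$ regrets on each fixed instance once $T$ is large enough.

We do not bound the least admissible $\kappa$ in terms of per-arm constants. The dependence of the reward bound on $N$ also does not match Theorem 1(b).

### 5.3 Proof of Theorem 3

**Regret bounds.** Let $m_n$ be the count of the pair that arm $n$ visits at step $t$, and put
$$w_t=\min\Big\{1,\sqrt{2L\textstyle\sum_n1/m_n}\Big\}.$$
KL divergence adds over products. In a good episode, Pinsker's inequality and the triangle inequality through $\hat P$ therefore give $\|\tilde P-P\|_{TV}\le w_t$ at $(x_t,a_t)$. At most $B$ arms pay, so each coordinate of $\tilde F(x_t,a_t)$ is also within $w_t$ of its true value. By Lemma 2 and Cauchy–Schwarz, with $d=SAN$,
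$$\sum_tw_t\le2Hd+\sqrt{4LdT\log T}\le8\ell\sqrt{SdT}. \tag{10}$$

Fix a coordinate, and read $b$, $g_j$ and $h_j$ in that coordinate. Let $Y_t\in[0,1]$ be its realized payoff. For a step $t$ in block $j$ of a good episode, set
$$D_t=g_j+h_j(x_t)-Y_t-h_j(x_{t+1})-\kappa w_t .$$
Set $D_t=0$ at all other steps. Then $|D_t|\le2\kappa$.

Replacing $(\tilde F,\tilde P)$ by the true model changes the bracket in (9) by at most $(1+\|h_j\|_\infty)w_t\le\kappa w_t$. So $D_t$ has nonpositive mean given the history up to $x_t$. Azuma's inequality gives $\sum_tD_t\le4\kappa\sqrt{T\ell}$, except with probability $\delta^2$. Since $(N+1)\delta^2\le\delta/2$, with probability at least $1-\delta$ this holds in every coordinate and all episodes are good.

On that event, admissibility ensures that every chosen plan has gain at least $b$. In block $j$, the $h_j$ terms telescope at a cost of at most $\|h_j\|_\infty$, and rounding $p_jH$ costs at most $1$. These costs total at most $\kappa$ per episode. Using (10),
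$$Tb-\sum_tY_t\le H+\kappa K+\sum_tD_t+\kappa\sum_tw_t\le14\,\kappa\ell\sqrt{SdT}=\Gamma .$$
The complementary event adds at most $\delta T\le1$ to the expectation.

**Admissibility.** Take $q$ from Lemma 3, and let $\pi(a|x)=q(x,a)/q(x)$ on its support.

If the joint chain satisfies Assumption 2, extend $\pi$ arbitrarily. The series for $h$ from Section 4.3, shifted by $c$, gives a one-policy plan with gain at least $b$ and size at most $1+2c\le C_0$.

In general, the support of $q$ splits into recurrent classes $E_j$ of $\pi$. We show below that each $E_j$ is reachable from every joint state within the budget. Let $\pi_j$ agree with $\pi$ on $E_j$ and be uniform over budget-respecting actions elsewhere. Its only recurrent class is then $E_j$.

The range of $I-P_{\pi_j}$ is therefore the space of functions with stationary mean zero. So (9) is solvable, with $g_j$ the mean payoff under $q$ conditioned on $E_j$. Shift $h_j$ to be nonnegative and put $p_j=q(E_j)$. This is a plan of finite size with gain at least $b$.

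It remains to prove reachability. Fix $E=E_j$, and let $R_n$ be the recurrent class of arm $n$ when it is always passive.

First, the projection $E^{(n)}$ of $E$ onto arm $n$ meets $R_n$. Suppose it does not. In each $s\in E^{(n)}$, let the arm take an action that $\pi$ gives it with positive probability at some $x\in E$ with $x_n=s$. Let it be passive elsewhere. Under this stationary policy, $E^{(n)}$ and $R_n$ are disjoint closed sets, contradicting Assumption 2.

Next, Assumption 2 provides $t_0$ such that, for every $t\ge t_0$, each passive arm can move from any state to any state of its $R_n$ in exactly $t$ steps. Choose a finite path $(x(t),a(t))_{t\ge0}$ in $E$, of positive probability under $\pi$, that visits all of $E$ after time $t_0$. Choose $t_n\ge t_0$ with $x_n(t_n)\in R_n$.

From any initial state, keep arm $n$ passive before time $t_n$ and give it the actions $a_n(t)$ from then on. This only removes activations from the path, so it respects the budget. By independence, with positive probability every arm joins the path at its time $t_n$ and then follows it. The system is then in $E$ at time $\max_nt_n$. ∎

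## Appendix: Related Work

**Offline RMAB.** Occupancy measures and time-sharing are classical tools for constrained Markov decision processes (Altman 1999). Gast, Gaujal and Yan (2021) characterize when LP-based policies are asymptotically optimal. Zamir and Hou (2026) give an index policy for per-arm constraints and prove fluid-limit optimality under additional conditions. Our reachability argument, in which an arm waits and then joins a prescribed path, resembles the virtual-advice construction of Hong et al. (2023).

**Online RMAB and constrained learning.** The model and the per-arm extended LP are those of WXL, who build on Xiong, Wang and Li (2022) and on Jaksch, Ortner and Auer (2010). We know of no earlier refutation of their theorem. The rate in Theorem 1(b) is known for bandits with multiple plays (Lattimore et al. 2018); we only add the fairness constraints and the budget overrun.

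The closest work to Theorem 2 is Singh, Gupta and Shroff (2020). The identity obtained by averaging the Poisson equation is classical (Schweitzer 1968). Chen, Jain and Luo (2022) obtain $\tilde O(\sqrt T)$ regret and constant violation for ergodic constrained problems by policy optimization, assuming strict feasibility and known mixing and hitting times.

Theorem 3 combines the span-constrained optimism of Bartlett and Tewari (2009), brought to constrained problems by Chen, Jain and Luo (2022), with per-factor confidence sets as in Osband and Van Roy (2014). Yu, Bae and Lee (2026) study efficient learning in weakly communicating constrained problems. Applied directly to RMAB-F, such tabular methods face $S^N$ states.

## References

- Altman, E. 1999. *Constrained Markov Decision Processes.* Chapman & Hall/CRC.
- Bartlett, P.; and Tewari, A. 2009. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.
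- Chen, L.; Jain, R.; and Luo, H. 2022. Learning infinite-horizon average-reward Markov decision processes with constraints. *ICML*. arXiv:2202.00150.
- Cover, T.; and Thomas, J. 2006. *Elements of Information Theory*, 2nd ed. Wiley.
- Gast, N.; Gaujal, B.; and Yan, C. 2021. LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.
- Hong, Y.; Xie, Q.; Chen, Y.; and Wang, W. 2023. Restless bandits with average reward: breaking the uniform global attractor assumption. arXiv:2306.00196.
- Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- Lattimore, T.; Kveton, B.; Li, S.; and Szepesvári, C. 2018. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*.
- Osband, I.; and Van Roy, B. 2014. Near-optimal reinforcement learning in factored MDPs. *NeurIPS*.
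- Schweitzer, P. 1968. Perturbation theory and finite Markov chains. *J. Appl. Probab.* 5.
- Singh, R.; Gupta, A.; and Shroff, N. 2020. Learning in Markov decision processes under constraints. arXiv:2002.12435.
- Wang, S.; Xiong, G.; and Li, J. 2024. Online restless multi-armed bandits with long-term fairness constraints. *AAAI*. arXiv:2312.10303.
- Whittle, P. 1988. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.* 25(A).
- Xiong, G.; Wang, S.; and Li, J. 2022. Learning infinite-horizon average-reward restless multi-action bandits via index awareness. *NeurIPS*.
- Yu, K.; Bae, S.; and Lee, D. 2026. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093.
- Zamir, N.; and Hou, I-H. 2026. Restless bandits with individual penalty constraints: near-optimal indices and deep reinforcement learning. arXiv:2604.04101.
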